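\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{How Spurious Can a Synthetic Control Be?\\ Sharp Limits for Counterfactual Analysis with Nonstationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With nonstationary outcomes, a synthetic control can fit well before treatment and predict poorly afterwards. This paper determines how large the discrepancy can be and when it can be removed. We consider all Gaussian panels with stationary differences, with no condition on cointegration, factor structure, mixing or eigenvalues. With $N$ donors and $T_0$ pre-treatment periods, the worst case for arbitrary data-dependent weights is that of extrapolating a polynomial whose degree is of order $N$. Discounting the pre-treatment observations geometrically removes the discrepancy. At horizon $h$, the ratio of squared post-treatment error to pre-treatment fit has expectation tending to one, uniformly over the class, whenever $\gamma=N^2h/T_0\to0$. This holds even when the regression is spurious. The condition is necessary for every procedure, and for $\log T_0\lesssim N\lesssim\sqrt{T_0}$ the minimax ratio lies between $1+c\gamma e^{c\sqrt\gamma}$ and $1+C\gamma e^{C\sqrt\gamma}$. We obtain intervals for treatment effects that need no pretest, and an extension to non-Gaussian panels with idiosyncratic noise.
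\end{abstract}

\section{Introduction}

A national reform or a change of sovereignty happens once, and its effect has to be read from a small number of aggregate time series. The synthetic control method (Abadie and Gardeazabal, 2003; Abadie, Diamond and Hainmueller, 2010) compares the treated unit with a combination of donors that tracked it before the event. A post-treatment gap is taken as evidence of an effect when it is large relative to the pre-treatment gaps.

Shi, Xi and Xie (2025) point out that this reasoning is unsafe for trending outcomes, because unrelated series can track each other by accident. They call this the \emph{spurious synthetic control problem}. Their synthetic business cycle estimator forecasts the treated unit's trend from its own lags and uses the donors for the cycle. Its guarantee is asymptotic unbiasedness for a fixed number of donors and a fixed horizon, derived from a factor model and a perfect pre-treatment fit of the cycles. They leave growing donor pools and inference over long post-treatment periods open.

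Their warning raises a more basic question. If nothing is known about how the trends are related, what does pre-treatment fit say about post-treatment error? We answer it in three parts, for the class of all Gaussian panels with stationary differences.

First, the problem has a maximal size. For $N\lesssim\sqrt{T_0}$ and any way of choosing the weights, the squared gap at horizon $h$ is at most
\[
CN^2\exp\big(CN\sqrt{h/T_0}\big)
\]
times the pre-treatment mean squared error (MSE), with high probability. Smooth trends that resemble polynomials attain this order.

Second, the problem has a simple remedy. If least squares is run with geometrically declining time weights, its in-sample MSE is an honest measure of its post-treatment error: the expected ratio of the two tends to one. The regression may be cointegrated, nearly cointegrated or entirely spurious. The same estimator is asymptotically at least as accurate as the best fixed combination of filters and donor weights.

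Third, the remedy has the widest possible range. It works when $N^2h/T_0\to0$. Otherwise no procedure can deliver its pre-treatment fit out of sample, and we determine the order of the unavoidable loss.

The main tool is an extrapolation inequality for the random space spanned by the sample paths. It holds although the sample Gram matrix may be arbitrarily ill-conditioned and need not obey a law of large numbers.

\paragraph{Literature review.}
Spurious regression was documented by Granger and Newbold (1974) and explained by Phillips (1986). Phillips (1998) interprets it as the approximation of a trend in a basis of functions, a view close to ours. For counterfactuals with integrated data, Bai, Li and Ouyang (2014), Masini and Medeiros (2021, 2022) and Cattaneo, Feng and Titiunik (2021) obtain valid procedures under cointegration. Liu and Xu (2026) interpolate between matching levels and matching differences, choose the compromise by cross-validation, and decompose the prediction error.

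The closest model-free result is Chen (2023), who bounds the regret of synthetic control by online learning. His bound requires bounded outcomes and averages one-step errors over hypothetical treatment dates. Our results concern the actual treatment date, unbounded trending outcomes and growing horizons. They compare the error with the observed fit and have matching lower bounds.

Several ingredients are classical. Discounted least squares goes back to Brown (1963), and we use the recursive residuals of Brown, Durbin and Evans (1975). Log-determinant arguments are standard in online regression (Azoury and Warmuth, 2001), including its discounted form (Foster and Hart, 2018). Extrapolation inequalities for fixed sums of sinusoids belong to the tradition of Tur\'an's lemma (Nazarov, 1994; Erd\'elyi, 2017), and we claim no novelty for that case. Avron et al.\ (2019) bound the ridge leverage of a scalar stationary kernel by its statistical dimension. Our Lemma \ref{lm:scalar} is a discounted, out-of-sample bound of their type. The step from such scalar bounds to the span of many dependent random series, Lemma \ref{lm:transfer}, appears to be new.

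\paragraph{Organization.}
Section \ref{sec:sc} sets up the model and measures the problem. Section \ref{sec:dsc} presents the estimator, its guarantees and the lower bound. Section \ref{sec:ex} works through examples, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Synthetic Control Method}\label{sec:sc}

\subsection{Setup}

Unit $1$ is treated after a nonrandom date $T_0$, and units $2,\dots,N+1$ are donors. Let $Y_t=(Y_{1,t}(0),\dots,Y_{N+1,t}(0))'$ collect the untreated potential outcomes, and write $y_t=Y_{1,t}(0)$. The donors are observed for $1\le t\le T_0+h$, and $y_t$ for $1\le t\le T_0$. Estimating the effect $Y_{1,t}(1)-y_t$ amounts to imputing $y_{T_0+1},\dots,y_{T_0+h}$.

Fix integers $m\ge1$ and $p\ge0$, and let
\[
x_t=\big(1,t,\dots,t^{m-1};\ Y_{2,t}(0),\dots,Y_{N+1,t}(0);\ Y_{t-h}',\dots,Y_{t-h-p+1}'\big)'.
\]
This vector has dimension $d=m+N+(N+1)p$ and is observed through $T_0+h$. The usable pre-treatment dates are $\T=\{T_0-n+1,\dots,T_0\}$, where $n=T_0$ if $p=0$ and $n=T_0-h-p+1$ otherwise.

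The conventional synthetic control is least squares on the donors with weights in the simplex. It predicts by $\theta'x_t$ for a data-dependent $\theta$. So do the vertical regression of Hsiao, Ching and Wan (2012) and the synthetic business cycle estimator, whose Hamilton (2018) filters are linear in the lags in $x_t$.

\begin{assumption}\label{as:g}
The process $(\Delta^mY_t)_{t\in\mathbb Z}$ is stationary and Gaussian with mean zero.
\end{assumption}

The levels may contain arbitrary polynomials of degree below $m$, so initial conditions are unrestricted. Overdifferencing is allowed, so $m$ need only be an upper bound. For example, $m=2$ covers any Gaussian mixture of $I(0)$ and $I(1)$ series with drifts, at any cointegration rank. Long memory, singular spectra and nonergodic components are permitted. The law may depend on $(N,T_0,h)$, which accommodates weak cointegration and stationary roots arbitrarily near one. Explosive roots and structural breaks are excluded.

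Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise. We set $0/0=0$.

\subsection{The Size of the Spurious Synthetic Control Problem}

We measure spuriousness at horizon $j\le h$ by the inflation factor
\[
I_j(\theta)=\frac{(y_{T_0+j}-\theta'x_{T_0+j})^2}{n^{-1}\sum_{t\in\T}(y_t-\theta'x_t)^2}.
\]
This is the single-date version of the post/pre-treatment ratio of Abadie, Diamond and Hainmueller (2010), evaluated when the treatment has no effect.

\begin{theorem}\label{th:size}\
\begin{enumerate}[label=(\roman*)]
\item Under Assumption \ref{as:g}, let $q$ be an integer with $d<q\le c\sqrt n$. For each $j\le h$, with probability at least $1-e^{-q}$,
\[
\sup_{\theta\in\mathbb R^d}I_j(\theta)\le Cq^2\exp\big(Cq\sqrt{j/n}\big).
\]
\item Let $p=0$, $2\le N<T_0$ and $j\le T_0$. Each of the following events has probability at least $0.99$ under some stationary Gaussian panel:
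\begin{enumerate}[label=(\alph*)]
\item $\sup_\theta I_j(\theta)\ge cN^2\exp(cN\sqrt{j/n})$;
\item the conventional synthetic control has $I_j\ge2N-1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part (i) holds for all weights at once, so it survives any specification search within $x_t$. Part (ii)(a) shows that its order cannot be improved. Part (ii)(b) confirms the claim of Shi, Xi and Xie (2025) that simplex constraints do not prevent a spurious fit. The inflation can be of order $N$ in the first post-treatment period, however long the sample.

\section{Discounted Synthetic Control}\label{sec:dsc}

\subsection{Procedure}

\begin{itemize}[leftmargin=4.5em]
\item[\textbf{Step 1.}] Choose a memory length $H$, large relative to $dh$ and small relative to $n/d$. Set $\lambda=e^{-1/H}$.
\item[\textbf{Step 2.}] Estimate the filters and the donor weights jointly:
\[
\hat\theta\in\argmin_{\theta\in\mathbb R^d}\sum_{t\in\T}\lambda^{T_0-t}(y_t-\theta'x_t)^2.
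\]
\item[\textbf{Step 3.}] Impute $\hat y_t=\hat\theta'x_t$, and estimate the effect by $Y_{1,t}(1)-\hat y_t$.
\item[\textbf{Step 4.}] With $\hat e_t=y_t-\hat y_t$, report the pre-treatment fit
\[
\hat\sigma^2=(1-\lambda)\sum_{t\in\T}\lambda^{T_0-t}\hat e_t^2.
\]
\end{itemize}
For $t>T_0$, the error of the estimated effect is exactly $\hat e_t$.

\subsection{Theoretical Results}

Define the oracle risk
\[
\sigma_*^2=\inf_{\theta}\ \max_{T_0-n<t\le T_0+h}\E(y_t-\theta'x_t)^2.
\]
The oracle knows the law of the panel. It can use a cointegrating relation, differences, or separate Hamilton filters followed by cycle weights, whichever is best.

\begin{theorem}\label{th:honest}
There is an absolute constant $C_0$ with the following property. Suppose that Assumption \ref{as:g} holds and $C_0d\le H\le n/(C_0d)$. Put
\[
\kappa=\frac{dh}{H},\qquad \delta=Ce^{-n/(2H)}+C\kappa\exp\big\{C(\sqrt\kappa+h/H)\big\}.
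\]
Then for each $1\le j\le h$:
\begin{enumerate}[label=(\roman*)]
\item Either $\hat\sigma=\hat e_{T_0+j}=0$ almost surely, or $\hat\sigma>0$ almost surely and
\[
\left|\,\E\!\left[\frac{\hat e_{T_0+j}^2}{\hat\sigma^2}\right]-1\right|\le\delta.
\]
\item $\E\hat\sigma^2\le\sigma_*^2$ and $\E\hat e_{T_0+j}^2\le(1+\delta)\sigma_*^2$.
\end{enumerate}
\end{theorem}

The bound $\delta$ does not depend on the law of the panel, and it tends to zero when $dh\ll H\ll n/d$. Part (i) applies even to independent random walks with $p=0$, where no choice of weights gives a stationary gap. In that case the weights have no economic meaning, but the reported fit still describes the error that they will make.

By Markov's inequality, the interval
\begin{equation}\label{eq:ci}
Y_{1,t}(1)-\hat y_t\ \pm\ \hat\sigma\sqrt{(1+\delta)/\alpha}
\end{equation}
covers the effect at date $t$ with probability at least $1-\alpha$. By Jensen's inequality, the same half-width is valid for the average effect over the $h$ periods. The interval is conservative, but its expected length is at most $2\sigma_*\sqrt{(1+\delta)/\alpha}$. It therefore benefits from cointegration without a test for it.

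We next ask whether any method does better. A procedure is a pair $(\tilde y,\tilde\sigma^2)$ of functions of the observed untreated outcomes, consisting of a prediction of $y_{T_0+h}$ and a reported fit. A ratio can always be lowered by padding the report, so we require $\E\tilde\sigma^2\le\sigma_*^2$ under every law in Assumption \ref{as:g}. The in-sample MSE of least squares on $x_t$ meets this requirement for any fixed time weights. Define
\[
\R=\inf_{(\tilde y,\tilde\sigma^2)}\sup\ \E\!\left[\frac{(y_{T_0+h}-\tilde y)^2}{\tilde\sigma^2}\right],\qquad
\R_*=\inf_{\tilde y}\sup\ \frac{\E(y_{T_0+h}-\tilde y)^2}{\sigma_*^2}.
\]
The suprema run over the laws in Assumption \ref{as:g}, with $0<\sigma_*<\infty$ in the second.

\begin{theorem}\label{th:minimax}
Fix $m$ and $p$, on which the constants may now depend. Let $N,h\le T_0/2$ and $\gamma=N^2h/T_0$. The following statements hold for $\R$, and also for $\R_*$.
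\begin{enumerate}[label=(\roman*)]
\item $\R\ge1+\max\{N^2h/(T_0+h),\ c\gamma e^{c\sqrt\gamma}\}$.
\item If $\log(T_0/h)\le N\le c\sqrt{T_0}$, then $\R\le1+C\gamma e^{C\sqrt\gamma}$.
\item Along any sequence of $(N,T_0,h)$, $\R\to1$ if and only if $\gamma\to0$.
\end{enumerate}
The upper bounds are attained by the discounted synthetic control with $H=cn/\{d+\log(T_0/h)\}$.
\end{theorem}

Thus $T_0/N^2$ is the horizon over which pre-treatment fit can be trusted without further knowledge of the trends. Beyond it, the minimax inflation grows exponentially in $N\sqrt{h/T_0}$. For $N<\log(T_0/h)$ the threshold in (iii) remains exact, but our upper bound on the rate has $N\log(T_0/h)$ in place of $N^2$.

\subsection{Discussion of Gaussianity}

The least favorable panels in Theorem \ref{th:minimax} have extremely smooth donors. If every observation carries some noise of its own, Gaussianity can be dropped and many more donors can be used.

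\begin{assumption}\label{as:n}
The process $\Delta^mY_t$ is strictly stationary, with $s_i^2=\E\{\Delta^mY_{i,t}(0)\}^2\in(0,\infty)$. There is $A\ge1$ such that, for each entry $Y_{i,t}(0)$ of $(Y_1,\dots,Y_{T_0+h})$ and each function $\varphi$ of the other entries,
\[
\Pr\{|Y_{i,t}(0)-\varphi|\le\epsilon s_i\}\le A\epsilon\quad\text{for all }\epsilon>0.
\]
\end{assumption}

The second condition holds if each outcome contains an additive shock that is independent of everything else and has density at most $A/(2s_i)$. The dependence in the remaining component is unrestricted.

\begin{theorem}\label{th:noise}
Fix $m$ and $p$. Consider a sequence of panels satisfying Assumption \ref{as:n}, with $Nh/H\to0$ and $H\log(An)/n\to0$. For any sequence of horizons $j\le h$,
\[
\hat e_{T_0+j}^2/\hat\sigma^2=X+o_p(1),\qquad\text{where }X\ge0\text{ and }\E X\to1.
\]
In particular, \eqref{eq:ci} with $\delta=0$ has asymptotic coverage at least $1-\alpha$.
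\end{theorem}

A suitable $H$ exists whenever $Nh\log(AT_0)=o(T_0)$. The size of the noise enters only through a logarithm.

\subsection{A Recursive Perspective}

The following heuristic explains the proofs. Let $S(t)$ be the minimized discounted sum of squares using data up to date $t$. Then
\[
S(t+1)=\lambda S(t)+\frac{(\text{one-step prediction error})^2}{1+\text{leverage of }x_{t+1}}.
\]
Because the regression contains the polynomial terms, $S(t)$ depends on the data only through their stationary differences. If the start of the sample has been forgotten, $S(t)$ is therefore stationary. What enters must then balance what is discounted away, so the leverage-adjusted squared error equals $(1-\lambda)S(t)$ on average.

It remains to show that the leverage is small and that the start is forgotten. We prove that the leverage accumulated over $h$ periods is of order $dh/H$, and that forgetting takes at most order $dH$ periods. The two requirements can be met together when $d^2h\ll n$.

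\section{Analytical Illustrations}\label{sec:ex}

The three simulation designs of Shi, Xi and Xie (2025) satisfy Assumption \ref{as:g} with $m=2$, conditional on the drifts and loadings, when the autoregressive factors start in their stationary law. The simpler cases below can be computed by hand. All shocks are independent standard normal variables.

\paragraph{Model 1: A random walk fitted by a constant.}
With equal time weights, the expected in-sample MSE is $(n^2-1)/(6n)$ and the one-step MSE is $(n+1)(2n+1)/(6n)$. Their ratio tends to $2$, so the fit misleads even without donors. With discounting and $n\to\infty$, the two quantities are $\lambda/(1-\lambda^2)$ and $1/(1-\lambda^2)$. Their ratio is $e^{1/H}$.

\paragraph{Model 2: Independent random walks.}
With $p\ge1$, the oracle can use the no-change forecast, so $\sigma_*^2\le h$. The discounted estimator has MSE at most $(1+\delta)h$, although the levels of $N$ irrelevant donors are among its regressors.

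\paragraph{Model 3: Cointegration.}
Let the donor be a random walk and $y_t=Y_{2,t}(0)+\varepsilon_t$. With $p=1$, the population Hamilton filters are $h$-period differences. The synthetic business cycle error is then $\varepsilon_t-\varepsilon_{t-h}$, with variance $2$. The discounted estimator, specified exactly as in Model 2, has MSE at most $1+\delta$.

\section{Conclusion}\label{sec:con}

For Gaussian panels with stationary differences, the spurious synthetic control problem is no worse than polynomial extrapolation. Geometric discounting removes it when $N^2h/T_0\to0$, and no method removes it otherwise.

The constants in our upper bounds are large. They identify the right scaling but do not certify accuracy in short samples, and we report no numerical experiments. The lower bound is explicit. At $N=16$, $T_0=31$ and $h=4$, roughly the dimensions of the German reunification study, every procedure has worst-case expected inflation above $30$. This does not show that any particular estimate is wrong. It shows that its credibility must come from restrictions beyond stationary differences.

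Two questions remain open. One is whether the multiplier $\alpha^{-1/2}$ in \eqref{eq:ci} can be replaced by one of order $\sqrt{\log(1/\alpha)}$ uniformly in $N$. The other is what survives when the treatment date depends on the outcomes.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105, 493--505.
\item Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. \emph{American Economic Review} 93, 113--132.
\item Avron, H., M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. \emph{STOC 2019}; arXiv:1812.08723.
\item Azoury, K. and M. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 211--246.
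\item Bai, C., Q. Li, and M. Ouyang (2014). Property taxes and home prices: A tale of two cities. \emph{Journal of Econometrics} 180, 1--15.
\item Brown, R. G. (1963). \emph{Smoothing, Forecasting and Prediction of Discrete Time Series}. Prentice-Hall.
\item Brown, R. L., J. Durbin, and J. M. Evans (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B} 37, 149--192.
\item Cattaneo, M., Y. Feng, and R. Titiunik (2021). Prediction intervals for synthetic control methods. \emph{Journal of the American Statistical Association} 116, 1865--1880.
\item Chen, J. (2023). Synthetic control as online linear regression. \emph{Econometrica} 91, 465--491.
\item Erd\'elyi, T. (2017). Inequalities for exponential sums. \emph{Sbornik: Mathematics} 208, 433--464.
\item Foster, D. and S. Hart (2018). Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. \emph{Games and Economic Behavior} 109, 271--293.
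\item Granger, C. and P. Newbold (1974). Spurious regressions in econometrics. \emph{Journal of Econometrics} 2, 111--120.
\item Grenander, U. and G. Szeg\H{o} (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
\item Hamilton, J. (2018). Why you should never use the Hodrick--Prescott filter. \emph{Review of Economics and Statistics} 100, 831--843.
\item Henrici, P. (1962). Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. \emph{Numerische Mathematik} 4, 24--40.
\item Hsiao, C., H. S. Ching, and S. K. Wan (2012). A panel data approach for program evaluation. \emph{Journal of Applied Econometrics} 27, 705--740.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Liu, Z. and Y. Xu (2026). The harmonic synthetic control method. arXiv:2605.20359.
\item Masini, R. and M. Medeiros (2021). Counterfactual analysis with artificial controls. \emph{Journal of the American Statistical Association} 116, 1773--1788.
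\item Masini, R. and M. Medeiros (2022). Counterfactual analysis and inference with nonstationary data. \emph{Journal of Business \& Economic Statistics} 40, 227--239.
\item Nazarov, F. (1994). Local estimates of exponential polynomials and their applications to inequalities of uncertainty principle type. \emph{St.\ Petersburg Mathematical Journal} 5, 663--717.
\item Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. \emph{Journal of Econometrics} 33, 311--340.
\item Phillips, P. C. B. (1998). New tools for understanding spurious regressions. \emph{Econometrica} 66, 1299--1325.
\item Shi, Z., J. Xi, and H. Xie (2025). A synthetic business cycle approach to counterfactual analysis with nonstationary macroeconomic data. arXiv:2505.22388.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\end{list}

\appendix
\numberwithin{equation}{section}
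\numberwithin{lemma}{section}

\section{Proofs for Theoretical Results}

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Three classical facts are used.
\begin{enumerate}[label=(F\arabic*)]
\item A polynomial $P$ of degree at most $D$ in jointly Gaussian variables satisfies $\|P\|_4\le3^{D/2}\|P\|_2$ (Janson, 1997, Chapter 5).
\item A singular positive semidefinite Toeplitz matrix of order $k+1$ has entries $\sum_{l=1}^kc_l\zeta_l^{s-t}$ with $c_l\ge0$ and $|\zeta_l|=1$ (Carath\'eodory; see Grenander and Szeg\H{o}, 1958, Chapter 4). The identity matrix has a similar representation by roots of unity. Hence every positive semidefinite Toeplitz matrix has one with finitely many terms.
\item For $i<\nu$, let $t_i(u)$ be $i!$ times the $i$th forward difference of $\binom ui\binom{u-\nu}i$. These polynomials have degree $i$ and are orthogonal on $\{0,\dots,\nu-1\}$, with sums of squares $\nu\prod_{l=1}^i(\nu^2-l^2)/(2i+1)$ (Szeg\H{o}, 1975, Section 2.8).
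\end{enumerate}

\subsection{The Extrapolation Inequality}

Let $(\xi_t)$ be jointly Gaussian mean-zero scalars, viewed as vectors in $L^2$. For finitely supported weights $w_t\ge0$, put $\G_w=\sum_tw_t\,\xi_t\otimes\xi_t$ and
\begin{equation}\label{eq:sv}
v_t=\langle\xi_t,(I+\G_w)^{-1}\xi_t\rangle,\qquad s=\tr\{\G_w(I+\G_w)^{-1}\}=\sum_tw_tv_t.
\end{equation}
Tilting the probability measure by $\exp(-\frac12\sum_tw_t\xi_t^2)$ gives another mean-zero Gaussian law. Under it, $\xi_t$ has variance $v_t$. Moreover, $\sum_tw_t\xi_t^2$ is distributed as $\sum_ia_i\chi_i^2$, with independent $\chi^2(1)$ variables, $a_i\in[0,1)$ and $\sum_ia_i=s$. Both statements follow by diagonalizing $\G_w$.

The first lemma converts a bound for each fixed linear combination into a bound for all data-dependent combinations.

\begin{lemma}\label{lm:transfer}
Let $z_1,\dots,z_n,z_*$ be jointly Gaussian mean-zero vectors in $\mathbb R^D$, with $V=\sum_{t=1}^nw_tz_tz_t'$ almost surely invertible. Let $s(\theta)$ and $v_*(\theta)$ be the quantities \eqref{eq:sv} for $\xi_t=\theta'z_t$. Suppose that $q\ge D$ is an integer and that $v_*(\theta)\le\Psi$ whenever $s(\theta)\le8q$. Then $\|z_*'V^{-1}z_*\|_q\le54\Psi$.
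\end{lemma}

\begin{proof}
Given the data, draw $\theta\sim N(0,V^{-1})$. Let $Q_\theta$ be the law of the data tilted by $e^{-\theta'V\theta/2}$, and let $J=(\det V)^{1/2}$. By Bayes' rule, the law of the data given $\theta$ has density $J/\E_{Q_\theta}J$ with respect to $Q_\theta$.

By the Cauchy--Binet formula, $J^2$ is a sum of squares of polynomials of degree $D$. Under $Q_\theta$, (F1) and the triangle inequality give $\|J\|_4^2\le3^D\|J\|_2^2$. H\"older's inequality $\|J\|_2^3\le\|J\|_1\|J\|_4^2$ then gives $\|J\|_2\le3^D\|J\|_1$. Hence, for any $W\ge0$,
\begin{equation}\label{eq:tilt}
\E[W\mid\theta]\le3^D(\E_{Q_\theta}W^2)^{1/2}.
\end{equation}
Given the data, $\theta'z_*$ is normal with variance $\ell=z_*'V^{-1}z_*$. Apply \eqref{eq:tilt} to $W=(\theta'z_*)^{2q}$ and use $(4q-1)!!\le4^q\{(2q-1)!!\}^2$. This yields
\[
\E\ell^q\le6^q\,\E v_*(\theta)^q.
\]

Let $U$ be the smallest $u\ge1$ with $s(\theta/u)\le8q$. It exists because $s(\theta/u)$ decreases continuously to zero. By \eqref{eq:sv}, $v_*(\theta)\le U^2v_*(\theta/U)\le U^2\Psi$. Given the data, the density of $\theta/u$ relative to that of $\theta$ is $u^De^{-(u^2-1)\theta'V\theta/2}$. For $u\ge1$, therefore,
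\begin{align*}
\Pr(U>u)&=u^D\,\E\big[1\{s(\theta)>8q\}\,e^{-(u^2-1)\theta'V\theta/2}\big]\\
&\le(3u)^D\sup_{s(\theta)>8q}\prod_i\{1+2(u^2-1)a_i\}^{-1/4}\\
&\le(3u)^D(2u^2-1)^{-2q}\le3^qu^{-3q}.
\end{align*}
Here we used \eqref{eq:tilt} and $1+ba\ge(1+b)^a$ for $b\ge0$ and $a\in[0,1]$. Integration gives $\E U^{2q}\le3^{q+1}$. Thus $\E\ell^q\le3(18\Psi)^q\le(54\Psi)^q$.
\end{proof}

\begin{lemma}\label{lm:scalar}
There is an absolute constant $C_1$ such that the following holds. Let $(\xi_t)$ be stationary, let $q\ge1$ be an integer, and suppose $C_1q\le H\le n/(C_1q)$. Take $w_t=\lambda^{n-t}1\{1\le t\le n\}$. If $s\le8q$, then
\[
\lambda^nv_0\le\frac{e^{-n/(2H)}}n,\qquad v_{n+j}\le\frac{Cq}H\exp\big(C\sqrt{qj/H}\big)\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
As functions of the weights, $v_t$ is decreasing, while $s$ and $\mathcal L=\log\det(I+\G_w)$ are increasing and concave. Also $\partial\mathcal L/\partial w_t=v_t$. By stationarity, translating the weights leaves $s$ and $\mathcal L$ unchanged and translates $(v_t)$. We display the weights only when they differ from $w$.

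\emph{Step 1: the distant past.} Let $b=\lfloor n/12\rfloor$, $\rho=\lambda^{3b}\ge e^{-n/(4H)}$, $k=16q$ and $a=\lfloor b/(k+1)\rfloor$. For large $C_1$ we have $a\ge cn/q$. Any block $B$ of $b$ consecutive dates in $(n-3b,n]$ satisfies $\rho1_B\le w$, so $s(\rho1_B)\le8q$. Average $v_t\le v_t(\rho1_B)$ over the $b$ blocks containing $t$ to obtain
\begin{equation}\label{eq:interior}
v_t\le\frac{8q}{b\rho}\le\frac1{a\rho}\qquad(n-2b<t\le n-b).
\end{equation}

A block contains $a$ disjoint translates of a progression $\Pi$ with $k+1$ terms and step $a$. Monotonicity and concavity give $s(a\rho1_\Pi)\le8q$. Let $\mu$ be the least eigenvalue of the Toeplitz covariance matrix $\Gamma$ of $(\xi_t)_{t\in\Pi}$. Then $(k+1)a\rho\mu/(1+a\rho\mu)\le8q$, so $\mu\le1/(a\rho)$.

Apply (F2) to $\Gamma-\mu I$, and set $Q(z)=\prod_{l=1}^k(z-\zeta_l)=\sum_iQ_iz^i$. Writing $|\cdot|_1$ for the sum of absolute coefficients, we have $|Q|_1\le2^k$. For every $t$,
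\begin{equation}\label{eq:annih}
\E\Big|\sum_iQ_i\xi_{t-ia}\Big|^2=\mu\sum_i|Q_i|^2\le\frac{4^k}{a\rho}.
\end{equation}

Let $ra$ be the largest multiple of $a$ not exceeding $n-b$, so that $k\le r\le Cq$. Divide $z^r=P(z)Q(z)+R(z)$ with $\deg R<k$. The coefficients of $P$ are the complete homogeneous symmetric polynomials in the $\zeta_l$ of degrees $0,\dots,r-k$. Hence $|P|_1\le\binom rk\le2^r$ and $|R|_1\le|PQ|_1\le2^{r+k}$.

Replace each $z^i$ by $\xi_{(r-i)a}$ in this identity. The left side becomes $\xi_0$. The term $PQ$ becomes a combination of the variables in \eqref{eq:annih}, and $R$ involves only dates covered by \eqref{eq:interior}. The norm $\langle\psi,(I+\G_w)^{-1}\psi\rangle^{1/2}$ is at most the $L^2$ norm, so the triangle inequality gives
\[
v_0\le\frac{4^{r+k+1}}{a\rho}\le\frac{e^{Cq+n/(4H)}}n.
\]
Since $n/H\ge C_1q$, the first claim follows for large $C_1$.

\emph{Step 2: one period ahead.} Let $w^+=w+\lambda^{-1}1_{\{n+1\}}$. Its translate by one period into the past is $\lambda^{-1}(w+\lambda^n1_{\{0\}})$. Concavity of $\mathcal L$ gives
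\[
\log(1+v_{n+1}/\lambda)=\mathcal L(w^+)-\mathcal L(w)\le(\lambda^{-1}-1)s+\lambda^{n-1}v_0\le Cq/H.
\]
Hence $\tau:=v_{n+1}\le Cq/H$.

\emph{Step 3: longer horizons.} Fix $j$. The quantities involved depend only on the covariance matrix of $\xi_1,\dots,\xi_{n+j}$. By (F2), we may thus take $\xi_t=U^t\xi_0$ in a finite-dimensional complex space, with $U$ unitary. Put
\[
M=(I+\G_w)^{-1/2}U(I+\G_w)^{1/2},\qquad u=(I+\G_w)^{-1/2}\xi_{n+1}.
\]
Then $|u|^2=\tau$ and $v_{n+j}=|M^{j-1}u|^2$. The weights increase up to $w_n=1$, so $U\G_wU^*\preceq\G_w+\xi_{n+1}\xi_{n+1}^*$. It follows that $MM^*\preceq I+uu^*$.

As in Henrici (1962), choose an orthonormal basis in which $M$ is upper triangular. Its diagonal entries have modulus one. For $i<l$, let $\tilde M$ and $\tilde u$ be the restrictions to coordinates $\{i,l\}$. The corresponding submatrix of $MM^*$ dominates $\tilde M\tilde M^*$, so $I+\tilde u\tilde u^*-\tilde M\tilde M^*\succeq0$. This matrix has diagonal entries $|u_i|^2-|M_{il}|^2$ and $|u_l|^2$, and off-diagonal entry $u_i\bar u_l-M_{il}\bar M_{ll}$. Therefore $|M_{il}|\le2|u_i||u_l|$.

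Thus $M$ is dominated entrywise by $I+2\mathcal N$, where $\mathcal N_{il}=|u_i||u_l|1\{i<l\}$. Applying $\mathcal N^k$ to the vector $(|u_l|)_l$ gives $i$th entry
\[
|u_i|\sum_{i<i_1<\dots<i_k}|u_{i_1}|^2\cdots|u_{i_k}|^2\le|u_i|\,\tau^k/k!.
\]
The binomial theorem now yields
\[
|M^{j-1}u|\le\sqrt\tau\sum_{k\ge0}\frac{(2\tau j)^k}{(k!)^2}\le\sqrt\tau\,e^{2\sqrt{2\tau j}}.\qedhere
\]
\end{proof}

Call $g(\epsilon t)$ a \emph{smooth trend} if the coordinates of $g$ are independent mean-zero stationary Gaussian processes on $\mathbb R$ with autocovariance $e^{-u^2/2}$ at lag $u$.

\begin{lemma}\label{lm:poly}\
\begin{enumerate}[label=(\roman*)]
\item On a finite set of dates, the span of a $k$-dimensional smooth trend has $k$ generators that converge almost surely to $1,t,\dots,t^{k-1}$ as $\epsilon\to0$.
\item Let $\pi_0,\dots,\pi_{\nu-1}$ be the orthonormal polynomials on $\{1,\dots,\nu\}$ with positive leading coefficients. For $j\ge1$, $\pi_i(\nu+j)\ge\sqrt{(2i+1)/\nu}$, strictly if $i\ge1$.
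\item For $N\le\nu$, there are polynomials $f$ and $\bar f$ of degree below $N$, with sums of squares at most one on $\{1,\dots,\nu\}$, such that for $1\le j\le\nu$,
\[
f(\nu+j)\ge N/\sqrt\nu,\qquad\bar f(\nu+j)\ge c(N/\sqrt\nu)\exp(cN\sqrt{j/\nu}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taylor's theorem gives $g(\epsilon t)=\Omega\,(1,\epsilon t,\dots,(\epsilon t)^{k-1})'+O(\epsilon^k)$. The rows of $\Omega$ are independent Gaussian vectors. They are nondegenerate because the spectral measure has infinite support. So $\Omega$ is almost surely invertible, and we multiply by $\mathrm{diag}(1,\epsilon^{-1},\dots,\epsilon^{1-k})\Omega^{-1}$.

(ii) In (F3), $t_i(\nu)=\prod_{l=1}^i(\nu+l)$. Hence
\[
\pi_i(\nu+1)^2=\frac{2i+1}\nu\prod_{l=1}^i\frac{\nu+l}{\nu-l}.
\]
The zeros of $\pi_i$ lie in $[1,\nu]$, so it is positive and nondecreasing to the right of that interval.

(iii) Take $f=f_N=N^{-1}\sum_{i<N}\sqrt{2i+1}\,\pi_i$. Take $\bar f(t)=f_{\lceil N/2\rceil}(t)\,\mathsf T_{\lfloor N/2\rfloor}(2t/\nu-1)$, where $\mathsf T_k$ is the Chebyshev polynomial. Then use $|\mathsf T_k|\le1$ on $[-1,1]$ and $\mathsf T_k(1+2u)\ge\frac12e^{k\sqrt u}$ for $u\in[0,1]$.
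\end{proof}

From now on, except in the proof of Theorem \ref{th:minimax}, relabel time so that $\T=\{1,\dots,n\}$. Let $z_t$ collect $y_t$ and the stochastic entries of $x_t$. Let $\F$ be the random space of sequences spanned by the coordinates of $z_t$ and by $1,t,\dots,t^{m-1}$. Put $w_t=\lambda^{n-t}$ for all $t$, and
\[
|f|_{a,b}^2=\sum_{t=a}^bw_tf_t^2,\qquad\ell_t=\sup_{f\in\F}\frac{f_t^2}{|f|_{1,n}^2}.
\]

\begin{lemma}\label{lm:extra}
Under Assumption \ref{as:g}, if $q>d$ is an integer and $C_1q\le H\le n/(C_1q)$, then
\[
\|\lambda^n\ell_0\|_q\le\frac{Ce^{-n/(2H)}}n,\qquad\|\ell_{n+j}\|_q\le\frac{Cq}H\exp\big(C\sqrt{qj/H}\big)\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
For the span of a $(d+1)$-dimensional mean-zero stationary Gaussian process with invertible sample Gram matrix, these bounds follow from Lemmas \ref{lm:transfer} and \ref{lm:scalar}.

We extend them by approximation. Since $\ell_t=\sup_{f\in\F,\eta>0}f_t^2/(\eta+|f|_{1,n}^2)$, it is lower semicontinuous in the values of the generators at finitely many dates. By Fatou's lemma, the bounds are preserved when the generators converge in distribution. Adding vanishing white noise removes the invertibility condition. If $z$ is stationary with mean zero, append an independent $m$-dimensional smooth trend and use Lemma \ref{lm:poly}(i). This proves the bounds for $\F$ in that case.

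In general, $\F$ is generated by the polynomials and the $m$-fold partial sums of $u=\Delta^mz$. It suffices to approximate $u$, in finite-dimensional distributions, by $m$th differences of stationary Gaussian processes. Multiplying its autocovariance at lag $k$ by $\rho^{|k|}$ and letting $\rho\uparrow1$, we may assume that $u$ has a spectral density. With $L$ the lag operator, $(1-\rho L)^{-m}u$ is then stationary. Its $m$th difference tends to $u$ in $L^2$ as $\rho\uparrow1$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
(i) Since $w_t\le1$ on $\T$, we have $I_j(\theta)\le n\ell_{n+j}$ for all $\theta$. Apply Lemma \ref{lm:extra} with $H=n/(C_1q)$, and Markov's inequality to the $q$th power.

(ii) For (a), let the panel be a smooth trend of dimension $N+1$. By Lemma \ref{lm:poly}(i), its span contains sequences converging to $\bar f$. A small perturbation makes their coefficient on $y$ nonzero, so they are multiples of some $y-\theta'x$. The claim follows from Lemma \ref{lm:poly}(iii) for small $\epsilon$.

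For (b), let $(g_0,\dots,g_N)$ be a smooth trend. Take $g_1,\dots,g_N$ as donors, and let $y$ be their average plus $\epsilon'g_0$. Least squares with weights summing to one has as its gap $\epsilon'$ times the residual of $g_0$ on the $N-1$ donor contrasts. Orthonormal contrasts are again a smooth trend. By Lemma \ref{lm:poly}(i), the normalized residual converges up to sign to $\pi_{N-1}$ as $\epsilon\to0$. So $I_j\to n\pi_{N-1}(n+j)^2>2N-1$, and $I_j$ does not depend on $\epsilon'$. Now fix a small $\epsilon$ and let $\epsilon'\to0$. The weights tend to $1/N$, so the nonnegativity constraints are slack with probability tending to one.
\end{proof}

\subsection{The Discounted Estimator}

Define
\[
S_j=\min_\theta|y-\theta'x|_{1,n+j}^2,\quad S_j^-=\min_\theta|y-\theta'x|_{2,n+j}^2,\quad r_j=(S_j-S_{j-1})^{1/2},\quad\varrho_j=r_j^2/S_{j-1},
\]
so that $\hat\sigma^2=(1-\lambda)S_0$. Also define
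\[
\Lambda=\sup_{f\in\F}\frac{|f|^2_{n+1,n+h}}{|f|^2_{1,n}},\qquad
\Lambda_j=\sup_{f\in\F}\frac{w_{n+j}f_{n+j}^2}{|f|^2_{1,n+j-1}},\qquad
\Lambda_j^-=\sup_{f\in\F}\frac{w_1f_1^2}{|f|^2_{2,n+j}}.
\]

\begin{lemma}\label{lm:rec}
Suppose that $\Delta^mY$ is strictly stationary and these suprema are finite. For $1\le j\le h$:
\begin{enumerate}[label=(\roman*)]
\item $r_j^2\le\Lambda_jS_{j-1}$, \ $S_0\le S_j\le(1+\Lambda)S_0$, \ and \ $S_j^-\le S_j\le(1+\Lambda_j^-)S_j^-$.
\item $\big|\sqrt{w_{n+j}}\,|\hat e_{n+j}|-r_j\big|\le\Lambda_jr_j+\big\{\Lambda_j\Lambda(1+\Lambda)\sum_{i<j}r_i^2\big\}^{1/2}$.
\item $\lambda S_j^-$ has the law of $S_{j-1}$. If $S_0>0$ almost surely and $\E\log(1+\Lambda_j^-)<\infty$, then
\[
1/H\le\E\log(1+\varrho_j)\le1/H+\E\log(1+\Lambda_j^-).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde e$ be the gap of the fit on dates $1,\dots,n+j-1$. By orthogonality,
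\[
r_j^2=\min_{f=\theta'x}\big\{|f|^2_{1,n+j-1}+w_{n+j}(\tilde e_{n+j}-f_{n+j})^2\big\}.
\]
Taking $f=0$ for one inequality and using Cauchy--Schwarz for the other gives
\begin{equation}\label{eq:rr}
r_j^2\le w_{n+j}\tilde e_{n+j}^2\le(1+\Lambda_j)r_j^2.
\end{equation}
Since $\tilde e\in\F$, the first claim in (i) follows. The others follow by using the minimizer for the shorter window on the longer one.

For (ii), let $f=\hat e-\tilde e$, which is a combination of the regressors. The two sets of normal equations give
\[
|f|_{1,n}^2=\sum_{t=n+1}^{n+j-1}w_t\tilde e_tf_t\le(S_{j-1}-S_0)^{1/2}\Lambda^{1/2}|f|_{1,n}.
\]
Hence $w_{n+j}f_{n+j}^2\le\Lambda_j(1+\Lambda)\Lambda\sum_{i<j}r_i^2$. Combine this with \eqref{eq:rr}.

For (iii), the polynomials of degree below $m$ form a translation-invariant space of regressors. Thus $\lambda S_j^-$ and $S_{j-1}$ are the same function of two adjacent windows of $\Delta^mz$, and they have the same law. If real variables $W$ and $W'$ have the same law, then
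\begin{equation}\label{eq:law}
\E(W-W')^+=\E(W-W')^-.
\end{equation}
Indeed, this holds after clipping both variables to $[-b,b]$, and monotone convergence applies as $b\to\infty$. Apply \eqref{eq:law} to
\[
\log(\lambda S_j^-)-\log S_{j-1}=\log(1+\varrho_j)-1/H-\log(S_j/S_j^-),
\]
whose negative part is integrable by (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:honest}]
Let $q=10(d+1)$ and $\eta=e^{-n/(2H)}$. Let $\Theta\ge1$ denote a factor of the form $C\exp\{C(\sqrt\kappa+h/H)\}$, whose constants may change. Lemma \ref{lm:extra} applies to every window of at least $n$ dates and gives
\[
\|\Lambda\|_q\le\kappa\Theta,\qquad\|\Lambda_j\|_q\le Cq/H,\qquad\|\Lambda_j^-\|_q\le C\eta/n.
\]
Whether $S_0=0$ is determined by the ranks of matrices whose entries are affine in the Gaussian variables $\Delta^mz$. Such ranks are almost surely constant. If $S_0=0$, then $\Lambda<\infty$ forces $\hat e_{n+j}=0$ and there is nothing more to prove. Assume $S_0>0$ almost surely.

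\emph{Step 1: a truncation inequality.} For $i\le j\le h$, let
\[
K=K_{ij}=1+\Lambda/(\kappa\Theta)+H\Lambda_i/q+H\Lambda_j/q,
\]
so that $\|K\|_q\le C$. If $0\le X\le aqK^2Z$, where $a$ is a constant and $\|Z\|_2\le2$, then
\begin{equation}\label{eq:trunc}
\E K^3X\le C(\E X+a).
\end{equation}
To see this, split at $k=e\|K\|_q$. The event $K\le k$ contributes at most $k^3\E X$. Its complement contributes at most $2aq(\E K^{10}1\{K>k\})^{1/2}\le2aqk^5e^{-q/2}\le Ca$.

\emph{Step 2: recursive residuals relative to the fit.} We have $H\varrho_j\le H\Lambda_j\le qK$ and
\[
\log(1+\varrho_j)\le\varrho_j\le\log(1+\varrho_j)+\Lambda_j\varrho_j.
\]
Lemma \ref{lm:rec}(iii) and \eqref{eq:trunc} give
\[
1\le\E H\varrho_j\le1+C\eta+C(q/H)(\E H\varrho_j+1).
\]
The expectation is finite, so for large $C_0$ it is at most $1+C\eta+Cq/H$. Since $H\le(1-\lambda)^{-1}\le H+1$,
\[
H\varrho_j\le r_j^2/\hat\sigma^2\le(1+1/H)(1+\Lambda)H\varrho_j.
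\]
Another use of \eqref{eq:trunc} yields
\begin{equation}\label{eq:fit}
1\le\E[r_j^2/\hat\sigma^2]\le1+C\eta+\kappa\Theta.
\end{equation}

\emph{Step 3: recursive residuals relative to the oracle.} Part (ii) is trivial if $\sigma_*=\infty$. Otherwise fix $\sigma>\sigma_*$ and $\theta$ with $\E(y_t-\theta'x_t)^2\le\sigma^2$ for $1\le t\le n+h$. Reoptimizing only the polynomial coefficients bounds $S_j$ by a positive semidefinite quadratic form in mean-zero Gaussian variables. The mean of this form is at most $\sigma^2\lambda^{-j}/(1-\lambda)$, and its $L^2$ norm is at most $\sqrt3$ times its mean. In particular, $\E\hat\sigma^2\le\sigma^2$ and $\|\hat\sigma^2/\sigma^2\|_2\le2$. By Lemma \ref{lm:rec}(i) and (iii),
\begin{equation}\label{eq:oracle}
\E r_j^2=\E(S_j-S_j^-)+(\lambda^{-1}-1)\E S_{j-1}
\le\|\Lambda_j^-\|_2\|S_j\|_2+\lambda^{-j}\sigma^2\le(1+C\eta)\lambda^{-j}\sigma^2.
\end{equation}

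\emph{Step 4: prediction errors.} Let $\omega$ be either $\hat\sigma$ or $\sigma$, and put $R_i=r_i^2/\omega^2$ and $Z=\hat\sigma^2/\omega^2$. By \eqref{eq:fit} or \eqref{eq:oracle}, $\E R_i\le\Theta$. Lemma \ref{lm:rec}(i) gives $R_i\le\Theta qK_{ij}^2Z$, so \eqref{eq:trunc} gives $\E K_{ij}^3R_i\le\Theta$. By Lemma \ref{lm:rec}(ii),
\[
\E\Big(\frac{\sqrt{w_{n+j}}\,|\hat e_{n+j}|}\omega-\sqrt{R_j}\Big)^2
\le\frac{2q^2}{H^2}\E K_{jj}^2R_j+\frac{q\kappa\Theta}H\sum_{i<j}\E K_{ij}^3R_i\le\kappa^2\Theta.
\]
Consequently $|w_{n+j}\E[\hat e_{n+j}^2/\omega^2]-\E R_j|\le\kappa\Theta$. Finally, $1-h/H\le1/w_{n+j}\le1$. Part (i) now follows from \eqref{eq:fit}. Part (ii) follows from \eqref{eq:oracle} on letting $\sigma\downarrow\sigma_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
(i) Let $g_t$ be an $N$-dimensional smooth trend. Let $u_t=\beta'g_t+\varepsilon_t$, with independent standard normal $\varepsilon_t$. Define the vector of donors and the treated unit by
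\[
h^{-1/2}\sum_{l=0}^{h-1}g_{t-l}\qquad\text{and}\qquad y_t=h^{-1/2}\sum_{l=0}^{h-1}u_{t-l}.
\]
For each $\beta$ the panel is stationary and Gaussian with mean zero. The weights $\beta$ leave a gap of variance one that is independent of $x_t$, so $\sigma_*^2=1$.

Draw $\beta\sim N(0,\tau I)$. Reveal the whole path of $g$ and the $\nu=T_0+h-1$ values $u_{2-h},\dots,u_{T_0}$. These determine the observed untreated outcomes. Given them, $y_{T_0+h}$ has variance
\[
v=1+a'\Big(\sum_{t=2-h}^{T_0}g_tg_t'+\tau^{-1}I\Big)^{-1}a,\qquad a=h^{-1/2}\sum_{j=1}^hg_{T_0+j}.
\]
Take expectations over the prior and the data. By Cauchy--Schwarz and $\E\tilde\sigma^2\le1$,
\[
\E[(y_{T_0+h}-\tilde y)^2/\tilde\sigma^2]\ge\E[v/\tilde\sigma^2]\ge(\E\sqrt v)^2.
\]
The choice $\tilde\sigma\equiv1$ in this display covers $\R_*$. Let $\tau\to\infty$ and then $\epsilon\to0$. By Fatou's lemma and Lemma \ref{lm:poly}(i), both minimax ratios are at least
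\[
1+\sup_{\deg f<N}\frac{\{\sum_{j=1}^hf(T_0+j)\}^2}{h\sum_{t=2-h}^{T_0}f(t)^2}.
\]
Insert translates of the two polynomials in Lemma \ref{lm:poly}(iii). For $\bar f$, retain only the terms with $j\ge h/2$.

(ii) and (iii) When $N\le c\sqrt{T_0}$, we have $n\asymp T_0$ and $d\asymp N$, and the stated $H$ meets the conditions of Theorem \ref{th:honest}. It gives
\[
e^{-n/(2H)}\le h/T_0\le\gamma,\qquad\kappa\le CN\{N+\log(T_0/h)\}h/T_0.
\]
Also $h/H\le Cd$, so $h/H\le C\sqrt\kappa$. If $N\ge\log(T_0/h)$, then $\kappa\le C\gamma$, which proves (ii). In general $\kappa\le C(\gamma+\sqrt\gamma)$, because $\sqrt u\log(1/u)$ is bounded on $(0,1)$. If $\gamma\to0$, then eventually $N\le c\sqrt{T_0}$, and $\delta\to0$. Together with (i), this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noise}]
Constants may depend on $m$ and $p$. Rescale the units so that $s_i=1$.

\emph{Step 1: the start of the sample is forgotten.} Let $D=\dim z_t$, $b=h+p$ and $t_k=n-(k-1)(m+1)b$ for $k=1,\dots,D$. Eventually $D(m+1)b\le n/2$. Let $M$ be the $D\times D$ matrix with rows $(1-L^b)^mz_{t_k}'$. Each entry of $M$ contains, with coefficient one, an observation that appears in no other entry. Induction on leading minors and Assumption \ref{as:n} show that $M$ is almost surely invertible.

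By Cramer's rule, each entry of $M^{-1}$ is zero or of the form $1/(Y_{i,t}(0)-\varphi)$, where $\varphi$ depends on the other observations. For $u\ge1$, it follows that with probability at least $1-2An^2/u$, all entries of $M^{-1}$ and of $\Delta^mz_t$, $m<t\le n$, are at most $u$ in absolute value.

On this event, let $f=\pi+\theta'z\in\F$, with $\pi$ a polynomial, satisfy $|f_t|\le1$ for $n/2<t\le n$. The entries of $M\theta$ are $(1-L^b)^mf_{t_k}$. Hence $\sum_i|\theta_i|\le2^mD^2u$ and $|\Delta^mf_t|\le2^mD^2u^2$. Summing backwards $m$ times gives $|f_1|\le Cn^{m+2}u^2$. Thus $\Lambda_j^-\le C\lambda^{n/2}n^{2m+4}u^4$ on this event. Integrating the tail gives, uniformly in $j$,
\[
\E\log(1+\Lambda_j^-)\le8\,\E(\Lambda_j^-)^{1/8}\le C\lambda^{n/16}(An)^C=o(1/n).
\]
Invertibility of $M$ also shows that the generators of $\F$ are almost surely linearly independent on $(n/2,n]$. In particular, $S_0>0$.

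\emph{Step 2: leverage.} Let $V_{a,a'}$ be the weighted Gram matrix of the $d+1$ generators on dates $a,\dots,a'$. Then
\[
\det V_{1,n+j}=(1+\Lambda_j)\det V_{1,n+j-1}=(1+\Lambda_j^-)\det V_{2,n+j}.
\]
Translating the monomials, or adding polynomials to $z$, is a change of basis with determinant one. So $\lambda^{d+1}\det V_{2,n+j}$ has the law of $\det V_{1,n+j-1}$. By \eqref{eq:law},
\[
\E\log(1+\Lambda_j)=(d+1)/H+o(1/n).
\]
Since $1+\Lambda\le\prod_{i\le h}(1+\Lambda_i)$, we obtain $\Lambda_j=O_p(d/H)$ and $\Lambda=o_p(1)$.

\emph{Step 3: conclusion.} Put $X=H\log(1+\varrho_j)$. By Lemma \ref{lm:rec}(iii), $\E X\to1$. Hence $\varrho_j=o_p(1)$, and $\Lambda=o_p(1)$ gives $r_j^2/\hat\sigma^2=X+o_p(1)$. The same lemma gives $\E\log(S_{j-1}/S_0)=O(h/H)$, so $\sum_{i<j}r_i^2=O_p(h)\hat\sigma^2$. The right side of Lemma \ref{lm:rec}(ii) is therefore $o_p(1)\hat\sigma$. Since $w_{n+j}\to1$, the representation follows. Markov's inequality for $X$ gives the coverage statement.
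\end{proof}

\end{document}
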